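# A Size-Independent Horizon for Inertial Effects in Cohesive Transients of Weakly Lossy Power Grids of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order Kuramoto model is much easier to assess than the swing equations, but its usual justification requires overdamped generators. We prove that it becomes accurate at any fixed positive ratio of damping to inertia, after an initial interval whose length does not depend on the number of buses. The result holds for networks with uniformly bounded parameters, subexponential volume growth and sufficiently small loss angles. During the initial interval, the line angles must obey a fixed limit below π/2, and the bus angles must stay within a fixed, arbitrarily large distance of an equilibrium obeying the same limit. The Kuramoto model then reproduces the rest of the trajectory to a prescribed accuracy at every bus, for as long as either model obeys the line limit, possibly forever. The horizon and the admissible losses depend on the accuracy, but not on the size of the grid. We obtain certificates both of stability and of line-limit violation, with no bound on the total energy of the disturbance. The conclusion can fail on binary trees and on lightly damped lossy chains.

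## I. Introduction

An operator who screens a contingency needs to know that the grid will remain synchronized. A time-domain simulation answers this question only up to the moment at which it is stopped. In a large, lightly damped grid, waves launched far apart can meet later, and the slowest modes relax on a time scale that grows with the network. It is therefore unclear when the simulation may be stopped.

Direct methods avoid the question by using an energy function [2]. Seeking scalable and less conservative certificates, Vu and Turitsyn [1] enlarged this function to a cone of Lyapunov functions that decay in a polytope of line angles. They left losses and the certification of unfavorable outcomes to future work. Later certificates for lossless grids [3]–[5] also compare a sum over the whole network with a threshold. This is costly for distributed disturbances: a fixed speed deviation at every generator carries energy proportional to the number of generators, while the critical energy stays bounded. With losses, a global energy function need not exist [6].

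Dörfler and Bullo [7] took another route and compared the lossy swing equations with first-order Kuramoto oscillators. These obey a maximum principle, which is insensitive to network size. Their comparison uses singular perturbation theory and requires a sufficiently small ratio of inertia to damping. The local test of Gholami and Sun [8] also allows losses, but it concerns small-signal stability and requires strong damping.

This paper makes two contributions, both for weakly lossy networks of subexponential growth with uniformly bounded parameters, and both for trajectories whose line angles obey a limit below π/2. First, we show that the Kuramoto model tracks the swing equations uniformly in time and in size once the frequency deviations and power mismatches are small. The bus angle deviations must be bounded but may be large, and no overdamping is required. Second, we show that every trajectory with bounded deviations enters this slow regime within a size-independent time. To our knowledge, a reduction of this kind has not been published before.

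The reduction is a nonlinear, maximum-norm form of the diffusion phenomenon for damped waves; see [9] for the linear theory in Hilbert spaces. Bramburger [10] used random walks to treat summable perturbations of infinite first-order oscillator networks. We borrow localized energies from the theory of extended dissipative systems [11], the use of subexponential growth to pass between norms from [12], and space-time gradient norms from [13]. We also use the Cole–Hopf substitution and a discrete analogue of the change of measure for BMO martingales [14].

Section II states the model and the main theorem. Section III constructs the Lyapunov functions and assembles the proof. Section IV derives the certificates, and Section V gives counterexamples. Sections VI and VII discuss limitations and open questions. The detailed proofs are in the Appendix.

## II. Transient Stability of Large Power Systems

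We use the structure-preserving model [15], with losses, on a connected graph of $n$ buses:

$$m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{j\sim k}b_{kj}\sin(\delta_{kj}+\alpha_{kj})=P_k. \tag{1}$$

Here $\delta_{kj}=\delta_k-\delta_j$, the line strengths satisfy $b_{kj}=b_{jk}>0$, and $\alpha_{kj}$ is the loss angle. Generators have $m_k>0$ and loads have $m_k=0$. The associated Kuramoto model is

$$d_k\dot{\bar\delta}_k+\sum_{j\sim k}b_{kj}\sin(\bar\delta_{kj}+\alpha_{kj})=P_k. \tag{2}$$

Fix $\kappa\ge1$, an angle $\gamma\in(0,\pi/2)$, and a function $\Lambda$ with $R^{-1}\log\Lambda(R)\to0$ as $R\to\infty$. Let $\mathcal Q$ be the cohesive polytope, in which $|\delta_{kj}|\le\gamma$ on every line. We assume:

- **(A1)** $d_k\in[1/\kappa,\kappa]$, $m_k\in\{0\}\cup[1/\kappa,\kappa]$, and $\sum_j b_{kj}\le\kappa$.
- **(A2)** Every ball of graph radius $R$ contains at most $\Lambda(R)$ buses.
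- **(A3)** There is an equilibrium $\delta^*\in\mathcal Q$.

Assumption (A2) covers all connected subgraphs of a lattice of fixed dimension, including those with holes and bottlenecks. No spectral gap or lower bound on line strengths is assumed. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm.

**Theorem 1.** *Fix $\Theta,\eta>0$. There are $T_*<\infty$ and $\alpha_0>0$, depending only on $\kappa,\Lambda,\gamma,\Theta,\eta$, such that the following holds for every network satisfying (A1)–(A3) and $|\alpha_{kj}|\le\alpha_0$. Let $\delta$ solve (1), with*

$$\delta(t)\in\mathcal Q,\qquad \|\delta(t)-\delta^*\|\le\Theta\qquad(0\le t\le T_*). \tag{3}$$

*Let $\bar\delta$ solve (2) with $\bar\delta(T_*)=\delta(T_*)$. If at least one of $\delta,\bar\delta$ stays in $\mathcal Q$ throughout $[T_*,t]$, then*

$$\|\delta(t)-\bar\delta(t)\|\le\eta,\qquad \|\dot\delta(t)\|\le\frac{\eta}{\sqrt{1+t-T_*}}. \tag{4}$$

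*Moreover, one may take $T_*=0$ if all initial frequency deviations and power mismatches are below a positive constant that depends only on the same data.*

For the proof, we extend the sine monotonically. Put $\gamma'=(\gamma+\pi/2)/2$. Take an even cutoff $0\le\chi\le1$ of Gevrey class two, equal to one on $[-\gamma',\gamma']$ and compactly supported in $(-\pi/2,\pi/2)$. Define $S(0)=0$ and $S'=\chi\cos+1-\chi$. Then $S$ is odd, agrees with the sine on $[-\gamma',\gamma']$, and satisfies

$$0<\sigma_0\le S'\le1,\qquad |S^{(p)}|\le C^p(p!)^2\quad(p\ge1).$$

Throughout, $C$ and $c$ are positive constants depending only on $\kappa,\Lambda,\gamma,\Theta$. Products, functions and inequalities of vectors are understood componentwise.

Set $x=\delta-\delta^*$, $\tau_k=m_k/d_k$ and $\beta_{kj}=b_{kj}/d_k$. With $S$ in place of the sine, the two models become

$$\tau\ddot x+\dot x+F(x)=0,\qquad\dot{\bar x}+F(\bar x)=0, \tag{5}$$

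$$F_k(x)=\sum_j\beta_{kj}\big[S(\delta^*_{kj}+\alpha_{kj}+x_k-x_j)-S(\delta^*_{kj}+\alpha_{kj})\big].$$

Both systems are globally Lipschitz. Unless stated otherwise, a *solution* is a solution of the first equation in (5). Its state $z$ consists of $x$ and the generator components of $\dot x$. We call a state *$\mu$-slow* if $\|\dot x\|\le\mu$ and $\|F(x)\|\le\mu$.

Two observations will be used repeatedly. First, call a matrix $L$ *admissible* if

$$(Lw)_k=\sum_j\beta_{kj}\sigma_{kj}(w_k-w_j),\qquad \sigma_0\le\sigma_{kj}\le1,\qquad |\sigma_{kj}-\sigma_{jk}|\le2\alpha_0\sup|S''|.$$

Every Jacobian $F'(x)$ is admissible, and $F(x)-F(y)=L(x-y)$ for an admissible average $L$ of Jacobians. For admissible $L(t)$, the propagator $U(t,s)$ of $\dot w+L(t)w=0$ is row-stochastic. In particular, $\max_k\bar x_k$ cannot increase and $\min_k\bar x_k$ cannot decrease.

Second, define

$$\Gamma(w)_k=\sum_j\beta_{kj}(w_k-w_j)^2,\qquad\langle g\rangle_s^t=\int_s^tU(t,u)g(u)\,du.$$

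If $\dot w+Lw=f$, then $2wf-(\partial_t+L)w^2$ has components $\sum_j\beta_{kj}\sigma_{kj}(w_k-w_j)^2$. Integration gives

$$\sigma_0\langle\Gamma(w)\rangle_s^t\le U(t,s)w(s)^2-w(t)^2+2\langle wf\rangle_s^t\le\langle\Gamma(w)\rangle_s^t. \tag{6}$$

## III. Localized Lyapunov Functions and the Slow Regime

We start from a Lyapunov function of the kind used in [1], namely the energy plus an angle–velocity cross term. We localize it around a bus $o$ and center it on a moving trajectory.

For $0<\theta\le1$, let $\rho_k=e^{-\theta\,\mathrm{dist}(o,k)}$. By (A2),

$$\sum_k\rho_k\le\Sigma(\theta):=\sum_{R\ge0}\Lambda(R)e^{-\theta R}<\infty.$$

For two solutions $x,y$, put $w=x-y$. On an oriented line $e=(k,j)$, write $w_e=w_k-w_j$, $Y_e=\delta^*_{kj}+y_k-y_j$ and $\rho_e=(\rho_k+\rho_j)/2$. With $h=1/(2\kappa^2)$, define

$$V=\sum_k\rho_k\Big(\frac{m_k\dot w_k^2}{2}+hm_kw_k\dot w_k+\frac{hd_kw_k^2}{2}\Big)+\sum_e\rho_eb_e\int_0^{w_e}\big[S(Y_e+u)-S(Y_e)\big]du. \tag{7}$$

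We measure local distances by $\|w\|_o^2=\sum_k\rho_kd_kw_k^2$ and $D^2=\|w\|_o^2+\|\sqrt\tau\,\dot w\|_o^2$.

**Lemma 1.** *There is $\mu_0\in(0,1/2]$, depending only on $\kappa,\gamma$, with the following property. If $H\ge1$, $(\theta+\alpha_0)H\le1$, and $\|\dot y\|\le\mu_0$ on $[0,H]$, then*

$$\max_{[0,H]}D^2+\int_0^H\big(\|\dot w\|_o^2+\|F(x)-F(y)\|_o^2\big)dt\le CD(0)^2.$$

*The same bound, with $Lw$ in place of $F(x)-F(y)$, holds for $\tau\ddot w+\dot w+Lw=0$ with constant admissible $L$.*

Let $A$ be the state matrix of this linear system. Its fast modes decay in the maximum norm.

**Lemma 2.** *For every $\omega>0$ there are an integer $J\ge1$ and a time $T_1$ such that, for sufficiently small $\alpha_0$, every admissible $L$ satisfies $\|A^Je^{T_1A}\|\le\omega^J$.*

For a general Markov generator with bounded rates, time derivatives of bounded solutions decay like $t^{-1/2}$. Under (A2), and with small losses, the constant in this rate can be made arbitrarily small. This takes the place of the small parameter in singular perturbation theory.

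**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $T\ge\varepsilon^{-2}$ and $\iota>0$ with the following property. Suppose that $\alpha_0\le\iota$, that $\ell\ge2T$, and that $L(\cdot)$ is admissible with $|\dot\sigma_{kj}|\le\iota$ on $[t-\ell,t]$. If $w$ is smooth and*

$$\|w\|\le W,\qquad\dot w+Lw=f,\qquad\ddot w+L\dot w=g$$

*on this interval, then, with all brackets taken over it,*

$$|\dot w(t)|\le\varepsilon\sqrt{\frac2\ell\big\langle\Gamma(w)+4W|f|\big\rangle}+\frac2\ell\langle|f|\rangle+\langle|g|\rangle. \tag{8}$$

The next estimate allows large amplitudes.

**Lemma 4.** *There is $\lambda\in(0,C]$ such that, for $L=F'(0)$ or $L(t)=F'(x(t))$, every solution with $\|x\|\le\Theta+1$ on $[s,t]$ satisfies*

$$c\langle\Gamma(x)\rangle_s^t\le C-\lambda\langle e^{\lambda x}\tau\ddot x\rangle_s^t. \tag{9}$$

*The same bound holds for $\bar x$ with $\tau=0$.*

These lemmas lead to three propositions. All thresholds in the lemmas and propositions are uniform over networks satisfying (A1)–(A3).

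**Proposition 1.** *For every sufficiently small $a>0$ there are $\mu,\alpha_0>0$ with the following property. If a solution is $\mu$-slow at time zero and $\|x\|\le\Theta+1$ on $[0,t^\sharp]$, then*

$$\|z^{(r)}(t)\|\le a\,c_r(t),\qquad c_r(t)=(r!)^2t^{-r/2}, \tag{10}$$

*for all $r\ge1$ and $0<t\le t^\sharp$.*

The resulting bound $\|\ddot x\|\le4a/t$ is not integrable. A separate argument is needed to show that the errors caused by inertia do not accumulate.

**Proposition 2.** *For every $\eta\in(0,1/2]$ there are $\mu,\alpha_0>0$ with the following property. If a solution is $\mu$-slow at time zero, $\|x(0)\|\le\Theta$, and $\bar x(0)=x(0)$, then for all $t\ge0$,*

$$\|x(t)-\bar x(t)\|\le\eta,\qquad\|\dot x(t)\|+\|F(x(t))\|\le\frac{\eta}{\sqrt{1+t}}.$$

Finally, we remove the assumption of a slow start. We repeatedly recenter (7) on a new slow trajectory, and each recentering halves the local distance.

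**Proposition 3.** *For every $\mu>0$ there are $T_*<\infty$ and $\alpha_0>0$ such that every solution with $\|x\|\le\Theta$ on $[0,T_*]$ is $\mu$-slow at time $T_*$.*

*Proof of Theorem 1.* We may decrease $\eta$ and $\alpha_0$ so that $\eta\le1/2$ and $2\eta+\alpha_0\le\gamma'-\gamma$. Choose $\mu$ by Proposition 2 and then $T_*$ by Proposition 3. By (3), the given trajectory solves (5) on $[0,T_*]$. Its continuations by the two equations in (5) therefore satisfy (4) for all $t\ge T_*$.

Suppose that one of the original trajectories stays in $\mathcal Q$ on $[T_*,t]$. By uniqueness, it coincides there with its continuation by (5). The other continuation has line angles at most $\gamma+2\eta$, so it also solves its original equation. This proves (4). For a slow initial state, Proposition 2 alone suffices. ∎

## IV. Direct Method for Contingency Screening

Theorem 1 suggests a two-stage procedure: integrate (1) up to $T_*$ and check (3), then assess the Kuramoto model. Put $\gamma^*=\max_{k\sim j}|\delta^*_{kj}|$.

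**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\bar\delta$ stays in $\mathcal Q$. Then $\|\delta(t)-\delta^*\|\le\Theta+\eta$ for all $t$, $\dot\delta\to0$, and $\delta_{kj}\to\delta^*_{kj}$ on every line. The condition on $\bar\delta$ holds whenever*

$$\gamma^*+\max_kx_k(T_*)-\min_kx_k(T_*)\le\gamma. \tag{11}$$

*Proof.* The maximum principle for (5) gives $\|\bar x\|\le\Theta$ and the sufficiency of (11). By the proof of Theorem 1, $\|x\|\le\Theta+\eta$, $\dot x\to0$ and $F(x)\to0$. Every limit point of $x$ therefore solves $Lx=0$ for an admissible $L$. Since the graph is connected, it is a constant vector. ∎

In particular, suppose that $\gamma^*+2\Theta\le\gamma$. A trajectory that stays in the box $\|\delta-\delta^*\|\le\Theta$ until time $T_*$ then never leaves the $\eta$-enlargement of this box, and it synchronizes. It cannot lose stability on a later swing, however large the grid is.

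The second stage also detects violations.

**Corollary 2.** *Under the assumptions of Theorem 1, the quantities*

$$\min\Big\{\gamma,\ \sup_{t\ge T_*}\max_{k\sim j}|\delta_{kj}(t)|\Big\}\quad\text{and}\quad\min\Big\{\gamma,\ \sup_{t\ge T_*}\max_{k\sim j}|\bar\delta_{kj}(t)|\Big\}$$

*differ by at most $2\eta$.*

*Proof.* If both equal $\gamma$, there is nothing to prove. Otherwise one trajectory stays in $\mathcal Q$, and (4) holds for all $t\ge T_*$. ∎

Consider a relay limit $\gamma_1<\gamma-2\eta$. If the Kuramoto model exceeds $\gamma_1+2\eta$, the swing trajectory violates the limit. If the Kuramoto model stays below $\gamma_1-2\eta$, no violation occurs after $T_*$.

## V. Examples

Neither the growth assumption nor the loss assumption can be dropped. In both examples, $m_k=b_{kj}=1$ and $d_k=d$.

### A. Lossless binary trees

Take complete binary trees with $P_k=\alpha_{kj}=0$ and $\delta^*=0$. Consider trajectories that depend only on the distance $l$ to the root. Away from the ends, their linearization is

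$$\ddot x_l+d\dot x_l=a_+(x_{l+1}-x_l)+a_-(x_{l-1}-x_l), \tag{12}$$

with $a_+=2$ and $a_-=1$. On the infinite tree, slowly varying cutoffs of $x_l=\mathrm i^{\,l}$, where $\mathrm i^2=-1$, give approximate eigenvectors in the maximum norm. The spectrum thus contains the roots of

$$s^2+ds=-(a_++a_-)+\mathrm i(a_+-a_-).$$

One root has positive real part when $(a_+-a_-)^2>d^2(a_++a_-)$. This holds for $d=1/2$.

An equilibrium of a differential equation in a Banach space is unstable if its bounded linearization has spectrum in the open right half-plane and the remainder is quadratically small [17, Ch. VII]. Hence there is $\eta_0>0$ such that arbitrarily small initial states produce an angle or speed deviation greater than $\eta_0$. The same occurs on sufficiently deep finite trees. Indeed, the coupling is Lipschitz and joins only adjacent levels, so by Picard iteration the truncated solutions converge at each fixed level and time.

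Given any proposed $T_*$, Gronwall's inequality lets us choose such a trajectory whose state stays below $\min\{\eta_0/2,\Theta,(\gamma-\gamma^*)/2\}$ until $T_*$. Then (3) and (11) hold, but (4) fails for $\eta=\eta_0/2$.

### B. Lossy chains

Take paths with $\delta_k^*-\delta_{k+1}^*=\gamma^*\in(0,\gamma)$ and a common loss angle $\alpha\in(0,\pi/2-\gamma^*)$. The linearization is (12) with $a_\pm=\cos(\gamma^*\pm\alpha)$. Since $a_+\ne a_-$, the preceding argument applies for sufficiently small $d$. Thus no positive loss bound works for all damping levels, even on paths.

## VI. Discussion of the Results

Theorem 1 separates two ways in which a large grid can reach a line limit. Inertial oscillations act during a bounded initial interval. Slow redistribution of power can overload a bottleneck much later, and the Kuramoto model captures this process at large amplitude and for unlimited time.

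The proof obtains its constants through several successive choices. They have not been optimized, and we do not claim that the resulting $T_*$ and $\alpha_0$ are of practical size. The model assumes constant voltages. The theorem does not describe the motion after both trajectories have left $\mathcal Q$, so Corollary 2 certifies a limit violation and not a loss of synchronism.

## VII. Path Forward

The growth assumption enters only through $\Sigma(\theta)$ and a finite-time estimate in Lemma 3. Evaluating these quantities for a given grid may lead to useful horizons. It also remains open whether the reduction extends to governor and excitation dynamics, and to the larger polytope of [1], where the line flows obey a sector bound but are no longer monotone.

## Appendix

### A. Proof of Lemma 1

Since $hm_k\le d_k/2$ and the integral in (7) lies in $[0,w_e^2/2]$, we have $cD^2\le V\le CD^2$.

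Put $\phi_e=S(Y_e+w_e)-S(Y_e)$. The function $S$ is odd, $S''$ is bounded, and $|\rho_k-\rho_j|\le C\theta\rho_e$. Summation by parts therefore gives, for any vector $\psi$,

$$\sum_k\rho_kd_k\psi_k\big(F(x)-F(y)\big)_k=\sum_e\rho_eb_e\phi_e\psi_e+O\big((\theta+\alpha_0)\|w\|_o\|\psi\|_o\big). \tag{13}$$

Differentiating (7), we obtain

$$\dot V=-\sum_k\rho_kd_k(\dot w_k+hw_k)\big(F(x)-F(y)\big)_k-\sum_k\rho_k(d_k-hm_k)\dot w_k^2+\sum_e\rho_eb_e\big(\phi_e\dot w_e+O(\mu_0w_e^2)\big).$$

Apply (13) with $\psi=\dot w+hw$. The terms $\phi_e\dot w_e$ cancel, and $\phi_ew_e\ge\sigma_0w_e^2$. For small $\mu_0$, Young's inequality gives

$$\dot V\le-c\Big(\|\dot w\|_o^2+\sum_e\rho_eb_ew_e^2\Big)+C(\theta+\alpha_0)V.$$

The claim follows from Gronwall's inequality and $\|F(x)-F(y)\|_o^2\le C\sum_e\rho_eb_ew_e^2$.

For the linear system, use $\phi_e=(\sigma_{kj}+\sigma_{jk})w_e/2$ and replace the integral in (7) by $\phi_ew_e/2$. The computation is the same. Taking $\psi=w$ in (13) also shows that every admissible $L$ satisfies

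$$\sum_k\rho_kd_kw_k(Lw)_k\ge-C(\theta+\alpha_0)\|w\|_o^2. \tag{14}$$

∎

### B. Proof of Lemma 2

Regard $D$ as a norm on states. The linear equation gives $D(Az)^2\le C(\|\dot w\|_o^2+\|Lw\|_o^2)$. Take $\theta=1/(2H)$ and $\alpha_0\le\theta$. The two parts of the bound in Lemma 1 give

$$H\,D(Ae^{HA}z)^2\le C\int_0^HD(Ae^{sA}z)^2ds\le CD(z)^2.$$

For large $H$, the $D$-norm of $Ae^{HA}$ is thus at most $\omega/2$, for every center $o$. The components of $(Ae^{HA})^Jz$ at $o$ are then bounded by $C(\omega/2)^J\Sigma(\theta)^{1/2}\|z\|$. Choose $J$ with $2^J\ge C\Sigma(\theta)^{1/2}$, and put $T_1=JH$. ∎

### C. Proof of Lemma 3

We first prove that $U=U(s+T,s)$ satisfies

$$\big(UL(s)v\big)^2\le\frac{\varepsilon^2}{T}\big(Uv^2-(Uv)^2\big) \tag{15}$$

for every vector $v$. Let $u$ and $\nu$ be the $k$th rows of $U$ and $UL(s)$. Then $u_j>0$ and $\sum_j\nu_j=0$. By Cauchy–Schwarz, it suffices to show that $\sum_j\nu_j^2/u_j\le\varepsilon^2/T$. Hölder's inequality gives

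$$\sum_j\frac{\nu_j^2}{u_j}\le\Big(\sum_j|\nu_j|\Big)^{2/3}\Big(\sum_j\frac{\nu_j^4}{u_j^3}\Big)^{1/3}. \tag{16}$$

*The second factor.* Put $\Delta=2\kappa^2$. The matrix $\Pi(t)=I-L(t)/\Delta$ is stochastic, with diagonal entries at least $1/2$. On $[s,s+T]$, its nonzero entries differ from those of $\Pi(s)$ by a factor in $[1/\varrho,\varrho]$, where $\varrho=1+CT\iota$.

The time-ordered expansion of $U$ is $\sum_{i\ge0}\pi_i\Pi_i$. Here $\pi_i$ is the Poisson distribution of mean $\Delta T$, and $\Pi_i$ is an average of products of $i$ matrices $\Pi(t)$. Since $\Delta\pi_{i-1}=i\pi_i/T$,

$$UL(s)=\sum_{i\ge0}\pi_i\Big(\Delta\Pi_i-\frac iT\Pi_{i-1}\Pi(s)\Big).$$

It follows that

$$|\nu_j|\le\sum_i\pi_i(\Pi_i)_{kj}X_i,\qquad X_i=\Big|\Delta-\frac iT\Big|+\frac iT(\varrho^{2i}-1).$$

Jensen's inequality gives $\sum_j\nu_j^4/u_j^3\le\sum_i\pi_iX_i^4$. As $\iota\to0$, the last sum tends to $(3\Delta^2T^2+\Delta T)/T^4$. For $T\ge1$, it is therefore at most $C/T^2$ once $\iota$ is small in terms of $T$.

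For constant $L$, the same expansion holds with $\varrho=1$. It gives a bound needed later:

$$\|Le^{-tL}\|\le\sqrt{\Delta/t}\qquad(t>0). \tag{17}$$

*The first factor.* Obtain $L_0$ from $L(s)$ by replacing each $\sigma_{kj}$ with $(\sigma_{kj}+\sigma_{jk})/2$. It generates a Markov semigroup that is symmetric with respect to the weights $d_k$. Duhamel's formula gives

$$\|UL(s)-L_0e^{-TL_0}\|\le C(1+T)^2\iota.$$

By the theorem of Liskevich and Perelmuter [16], a symmetric Markov semigroup extends analytically to contractions on $\ell^q$, $1<q<\infty$, in the sector of half-angle $\arcsin(2\sqrt{q-1}/q)$. For $q\ge2$, Cauchy's estimate thus bounds the norm of $L_0e^{-TL_0}$ on $\ell^q(d)$ by $\sqrt q/T$.

Take $R=\lceil8\Delta T\rceil$ and $q=\max\{2,\log(\kappa^2\Lambda(R))\}$. Split a vector of maximum norm one into its parts inside and outside the ball of radius $R$ about $k$. The inner part contributes at most

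$$(\kappa^2\Lambda(R))^{1/q}\sqrt q/T\le e\sqrt q/T$$

to the $k$th component of its image. The outer part contributes at most $\Delta\sum_{i\ge R}\pi_i\le\Delta e^{-\Delta T}$.

By (A2), $q=o(T)$. Hence $\sqrt T\sum_j|\nu_j|$ is as small as we wish if $T$ is large and then $\iota$ is small. Together with (16), this proves (15).

*Derivation of (8).* We have $U(s+T,s)w(s)=w(s+T)-\langle f\rangle_s^{s+T}$. By (6), the variance in (15), with $v=w(s)$, is at most $\langle\Gamma(w)+4W|f|\rangle_s^{s+T}$. Apply $U(t,s+T)$, use Jensen's inequality, and integrate in $s$:

$$\int_{t-\ell}^{t-T}\big(U(t,s)L(s)w(s)\big)^2ds\le\varepsilon^2\big\langle\Gamma(w)+4W|f|\big\rangle_{t-\ell}^t.$$

For each such $s$,

$$\dot w(t)=U(t,s)\big(f(s)-L(s)w(s)\big)+\langle g\rangle_s^t.$$

Average over $s\in[t-\ell,t-T]$, an interval of length at least $\ell/2$, and apply Cauchy–Schwarz. ∎

### D. Proof of Lemma 4

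Write $F_k(x)=\sum_j\beta_{kj}\hat\sigma_{kj}(x_k-x_j)$, where $\hat\sigma_{kj}\in[\sigma_0,1]$ are secant slopes. With $u_{kj}=\lambda(x_j-x_k)$,

$$\big[(\partial_t+L)e^{\lambda x}+\lambda e^{\lambda x}\tau\ddot x\big]_k=e^{\lambda x_k}\sum_j\beta_{kj}\big[\hat\sigma_{kj}u_{kj}-\sigma_{kj}(e^{u_{kj}}-1)\big].$$

For both choices of $L$ we have $|\hat\sigma-\sigma|\le C|u|/\lambda$. Put $u_0=2/\sigma_0$. If $u\ge-u_0$, the last bracket is at most $(C/\lambda-\sigma_0e^{-u_0}/2)u^2$. If $u<-u_0$, it is at most $-1$.

Fix $\lambda$ large. Since $x$ is bounded, the right-hand side is at most $-c\Gamma(x)_k$. Integration against $U$ gives (9). ∎

### E. Proof of Proposition 1

Put $c_0=1$ and $\omega_r=c_r/c_{r-1}=r^2/\sqrt t$. Let $L(t)=F'(x(t))$, with state matrix $A(t)$. Define

$$N_r=Lx^{(r)}-\partial_t^r[F(x)],\qquad f_r=N_r-\tau x^{(r+2)}.$$

Differentiation of (5) gives

$$x^{(r+1)}+Lx^{(r)}=f_r,\qquad z^{(r+1)}=A(t)z^{(r)}+BN_r, \tag{18}$$

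where $B$ is a constant matrix and $\|A\|,\|B\|\le C$. Note that $|N_0|\le C\Gamma(x)$ and $N_1=0$.

Given a small $a$, we choose the remaining parameters in this order:

1. $T$ and $\iota$ come from Lemma 3 with $\varepsilon=a^3$.
2. $\omega_*=\min\{a^3,\sqrt{a/(2T)}\}$.
3. $J$ and $T_1$ come from Lemma 2 with $\omega=\omega_*/32$.
4. A time $t_0$ is taken large, and then $\mu$ and $\alpha_0$ are taken small.

*Nonlinear terms.* For $r\ge2$, Faà di Bruno's formula gives

$$|(N_r)_k|\le\sum_{p=2}^rC^pp!\sum_{\substack{i_1+\dots+i_p=r\\ i_l\ge1}}\frac{r!}{i_1!\cdots i_p!}\sum_j\beta_{kj}\prod_{l=1}^p\big|x_k^{(i_l)}-x_j^{(i_l)}\big|. \tag{19}$$

The elementary bound $\sum_{i=1}^{r-1}i!(r-i)!\le4(r-1)!$ implies, by induction on $p$, that

$$\sum_{i_1+\dots+i_p=r}i_1!\cdots i_p!\le4^{p-1}(r-p+1)!.$$

Also, $p!(r-p+1)!/r!=p/\binom r{p-1}\le p/r$. Thus, if (10) holds at time $t$ for the orders below $r$, then

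$$\|N_r\|\le\frac{Cc_r}{r}\sum_{p\ge2}p(Ca)^p\le\frac{Ca^2c_r}{r}. \tag{20}$$

*High orders and the initial interval.* Let $r\ge2$ and suppose that (10) holds at time $t$ for the lower orders. By (18) and (20), $\|z^{(r)}\|\le Cac_{r-1}$. Hence there is a constant $C_1$ such that

$$\|z^{(r)}(t)\|\le ac_r(t)/2 \tag{21}$$

whenever $\omega_r(t)\ge C_1$. On a bounded time interval, finitely many of the inequalities (10) therefore imply all the others.

On $(0,t_0]$, each of these finitely many derivatives is at most $C(t_0)\mu$. This follows from $\ddot z=A(t)\dot z$, Gronwall's inequality, (18) and (19). So (21) holds on $(0,t_0]$ for every $r$ if $\mu$ is small.

By continuity, it remains to prove (21) at a time $t\ge t_0$, assuming that (10) holds on $(0,t]$ for all orders. Two ranges of $r$ are left.

*Intermediate orders: $\omega_*\le\omega_r(t)\le C_1$.* Here $\sqrt{\omega_*}\,t^{1/4}\le r\le\sqrt{C_1}\,t^{1/4}$. For large $t_0$, we have $r\ge2J$, and $c_i(s)\le2c_i(t)$ for $i\le r$ and $s\in[t-T_1,t]$. Moreover, $c_{r-i}\le(4/\omega_*)^ic_r$ for $i\le J$. With $A=A(t)$, equation (18) gives

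$$z^{(r)}(t)=A^Je^{T_1A}z^{(r-J)}(t-T_1)+\sum_{i=1}^JA^{i-1}BN_{r-i}(t)+A^J\int_{t-T_1}^te^{(t-s)A}\big[(A(s)-A)z^{(r-J)}(s)+BN_{r-J}(s)\big]ds.$$

By Lemma 2, the first term is at most $2\cdot8^{-J}ac_r\le ac_r/4$. By (20) and $\|A(s)-A\|\le CT_1/\sqrt t$, the other terms are at most $C'(r^{-1}+t^{-1/2})ac_r$. The constant $C'$ depends on $J,T_1,\omega_*$ but not on $t_0$. This proves (21) for large $t_0$.

*Low orders: $\omega_r(t)\le\omega_*$.* Put $\ell=a/\omega_r^2=at/r^4$, so that $2T\le\ell\le t/4$. Take all brackets over $[t-\ell,t]$, and evaluate $c_i$ at $t$ unless otherwise indicated. On this interval, $c_i(s)\le2c_i$ for $i\le r+2$. Since $\omega_{i+1}\omega_{i+2}\le36\omega_r^2$ for $0\le i\le r$,

$$\langle|\tau x^{(i+2)}|\rangle\le C\ell ac_{i+2}\le Ca^2c_i. \tag{22}$$

In particular, Lemma 4 gives $\langle\Gamma(x)\rangle+\langle|f_0|\rangle\le C$.

We claim that, for $1\le i\le r$,

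$$\langle\Gamma(x^{(i)})\rangle\le Ka^2c_i^2,\qquad\langle|f_i|\rangle\le C(1+K)a^2c_i, \tag{23}$$

where $K$ is independent of $a$, $r$ and $t$. Suppose that the first bound holds for the orders below $i$. In each product in (19), estimate two factors by Cauchy–Schwarz, using

$$\Big\langle\sqrt{\Gamma(x^{(i_1)})\Gamma(x^{(i_2)})}\Big\rangle\le Ka^2c_{i_1}c_{i_2},$$

and estimate the others by (10). The summation leading to (20) gives $\langle|N_i|\rangle\le CKa^2c_i$. Together with (22), this is the second bound in (23). Inequality (6) then gives

$$\langle\Gamma(x^{(i)})\rangle\le C\big(1+a(1+K)\big)a^2c_i^2.$$

The induction closes if $K$ is large and $a$ is small. It starts at $i=1$, where $N_1=0$.

For large $t_0$ we have $|\dot\sigma_{kj}|\le C/\sqrt{t_0}\le\iota$. Apply Lemma 3 with $w=x^{(r-1)}$, $f=f_{r-1}$, $g=f_r$ and $W=Cc_{r-1}$:

$$\|x^{(r)}(t)\|\le C\Big(\frac\varepsilon{\sqrt\ell}+\frac1\ell\Big)c_{r-1}+Ca^2c_r\le C\Big(\frac\varepsilon{\sqrt a}+\frac{\omega_*}a+a^2\Big)c_r\le Ca^2c_r.$$

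The remaining components of $z^{(r)}$ are bounded by $\|x^{(r+1)}(t)\|\le4\omega_*ac_r$. For small $a$, these estimates give (21). ∎

### F. Proof of Proposition 2

Take a small $a$, and let $T$ be given by Lemma 3 with $\varepsilon=a$. Choose $t_0\ge1$ large in terms of $T$, and then $\mu$ and $\alpha_0$ small. We work on an interval $[0,t^\sharp]$ on which $\|x\|\le\Theta+1$, so that (10) holds.

On $[0,t_0]$, the derivatives of $z$ and $\bar x$ are at most $C(t_0)\mu$. For small $\mu$, the assertions therefore hold on this interval, and $\|x(t_0)-\bar x(t_0)\|\le a$.

From now on, brackets refer to the constant matrix $L_*=F'(0)$. Brackets without limits are taken over $[t_0,t]$. Integration by parts and (17) give

$$\|g(s)\|\le M/\sqrt s\ \text{ on }[t_0,t]\quad\Longrightarrow\quad\|\langle\dot g\rangle\|\le CM, \tag{24}$$

because $\int_0^t[s(t-s)]^{-1/2}ds=\pi$.

*Step 1: accumulated gradients and speeds.* Fix $s\ge t_0+2T$ and put $G(s)=\langle\Gamma(x)\rangle_{s-2T}^s$. By (9) and (10), $G(s)\le C$. On $[s-2T,s]$, solve

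$$\dot\zeta+L_*\zeta=-\tau\ddot x,\qquad\zeta(s-2T)=0.$$

Then $\|\zeta\|+\|\dot\zeta\|\le C_T/s$, where $C_T$ may depend on $T$. The difference $w=x-\zeta$ satisfies $\dot w+L_*w=N$, with $N=L_*x-F(x)$. We have

$$|N|\le C\Gamma(x),\qquad|\dot N|\le C\|\dot x\|\sqrt{\Gamma(x)},\qquad\Gamma(w)\le2\Gamma(x)+C_T/s^2.$$

Lemma 3, with $f=N$ and $g=\dot N$, yields

$$\dot x(s)^2\le C\Big(\frac{a^2}T+\frac1{T^2}+\frac T{t_0}\Big)G(s)+\frac{C_T}{s^2}\le\frac{Ca^2}TG(s)+\frac{C_T}{s^2}.$$

Apply $e^{-(t-s)L_*}$ and integrate in $s$, using (10) on $[t_0,t_0+2T]$:

$$\langle\dot x^2\rangle\le Ca^2\langle\Gamma(x)\rangle+C_T/t_0.$$

On the other hand, $e^{\lambda x}\tau\ddot x=\partial_t(e^{\lambda x}\tau\dot x)-\lambda e^{\lambda x}\tau\dot x^2$. Thus (9) and (24) give $\langle\Gamma(x)\rangle\le C+C\langle\dot x^2\rangle$. Combine these two inequalities, and apply (9) also to $\bar x$. For small $a$ and large $t_0$,

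$$\langle\Gamma(x)\rangle+\langle\Gamma(\bar x)\rangle\le C,\qquad\langle\dot x^2\rangle\le Ca^2. \tag{25}$$

*Step 2: the linear response to inertia.* Let $\xi(t)=-\langle\tau\ddot x\rangle$, so that $\dot\xi+L_*\xi=-\tau\ddot x$. By (24), $\|\xi\|\le Ca$. Inequality (6) gives

$$\sigma_0\langle\Gamma(\xi)\rangle\le-2\langle\partial_t(\xi\tau\dot x)\rangle+2\langle\dot\xi\,\tau\dot x\rangle.$$

The first term is at most $Ca^2$ by (24). In the second, use $|\dot\xi|\le C(\sqrt{\Gamma(\xi)}+|\ddot x|)$, the bound (25), and $|\dot x\ddot x|\le4a^2s^{-3/2}$. This gives $\langle\Gamma(\xi)\rangle\le Ca^2+Ca\langle\Gamma(\xi)\rangle^{1/2}$, and hence

$$\langle\Gamma(\xi)\rangle\le Ca^2. \tag{26}$$

*Step 3: change of propagator.* Write $F(x)-F(\bar x)=\tilde L(t)(x-\bar x)$, where $\tilde L$ is the average of $F'$ over the segment from $\bar x$ to $x$. Let $\tilde U$ be its propagator. The slopes of $\tilde L$ and $L_*$ satisfy

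$$|\tilde\sigma_{kj}-\sigma^*_{kj}|\le C\big(|x_k-x_j|+|\bar x_k-\bar x_j|\big). \tag{27}$$

Put $g=\Gamma(x)+\Gamma(\bar x)+a^{-2}\Gamma(\xi)$ and $u=K\langle g\rangle$, with $K$ to be fixed. By (25) and (26), $0\le u\le CK$. A direct computation gives

$$e^{u_k}\big[(\partial_t+\tilde L)e^{-u}\big]_k=-Kg_k+\sum_j\beta_{kj}\big[\sigma^*_{kj}(u_k-u_j)+\tilde\sigma_{kj}(1-e^{u_k-u_j})\big].$$

Maximizing over $u_k-u_j$ bounds the last bracket by

$$\sigma^*\log(\sigma^*/\tilde\sigma)+\tilde\sigma-\sigma^*\le(\tilde\sigma-\sigma^*)^2/\sigma_0.$$

By (27), the sum is at most $Cg_k$, with $C$ independent of $K$. Taking $K=C+1$, we obtain $(\partial_t+\tilde L)e^{-u}\le-cg$. Consequently,

$$\int_{t_0}^t\tilde U(t,s)g(s)\,ds\le C. \tag{28}$$

*Step 4: conclusion.* The remainder $x-\bar x-\xi$ satisfies

$$(\partial_t+\tilde L)(x-\bar x-\xi)=(L_*-\tilde L)\xi.$$

By (27), the right-hand side is bounded in absolute value by

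$$C\sqrt{(\Gamma(x)+\Gamma(\bar x))\,\Gamma(\xi)}\le Cag.$$

Thus (28) and $\|\xi\|\le Ca$ give $\|x-\bar x\|\le Ca$.

Choose $a$ with $Ca\le\eta$. Since $\|\bar x\|\le\Theta$, we obtain $\|x\|\le\Theta+1/2$ on $[0,t^\sharp]$. By continuity, the estimates hold for all time. Finally, for $t\ge t_0$,

$$\|\dot x\|+\|F(x)\|\le C\|\dot z\|\le Ca/\sqrt t,$$

which gives the second assertion for small $a$. ∎

### G. Proof of Proposition 3

Apply Proposition 2 with amplitude $2\Theta$ and accuracy $\mu_0$, and let $\mu_1$ be the resulting slowness threshold. Call a solution $y$ a *reference from time $s$* if it is $\mu_1$-slow at $s$ and $\|y(s)\|\le2\Theta$. Every reference satisfies

$$\|\dot y(t)\|+\|F(y(t))\|\le\mu_0/\sqrt{1+t-s}\qquad(t\ge s). \tag{29}$$

Put $\nu=\mu_1/4$ and $\ell=\Theta/\nu$. Choose $H$ large in terms of $\nu$, $\ell$ and $\mu$, and take $\theta=1/(2H)$ and $\alpha_0\le\theta$. Fix a bus $o$.

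Suppose that $s+H\le T_*$ and that $y$ is a reference from time $s$, at local distance $D$ from the state of $x$ at that time. By Lemma 1, there is $s'\in[s+H/3,s+2H/3]$ at which

$$\|\dot x-\dot y\|_o+\|F(x)-F(y)\|_o\le CD/\sqrt H. \tag{30}$$

By (29), $y$ is $\nu$-slow at $s'$. We construct a new reference from time $s'$. Keep the generator speeds of $y$, and define the new angles $\hat y$ by

$$\hat y+\ell F(\hat y)=x(s')+\ell F(y(s')). \tag{31}$$

For admissible $L$, the matrix $(I+\ell L)^{-1}$ is stochastic. Hence (31) has a unique solution by Hadamard's global inverse theorem. Writing $F(\hat y)=L\hat y$ gives $\|\hat y\|\le\Theta+\ell\nu=2\Theta$. Then (31) gives $\|F(\hat y)\|\le4\Theta/\ell=\mu_1$. The new state therefore generates a reference.

At time $s'$, equation (31) can also be written as

$$(I+\ell\hat L)(\hat y-x)=\ell\big(F(y)-F(x)\big)$$

with $\hat L$ admissible. For large $H$, (14) implies $\|\hat y-x\|_o\le2\ell\|F(y)-F(x)\|_o$. By (30), the local distance to the new reference is at most

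$$C(1+\ell)D/\sqrt H\le D/2.$$

Start this construction at $s=0$ with $y\equiv0$. The initial generator speeds of $x$ are bounded by $C$, because $\|x\|\le\Theta$ on $[0,1]$ and

$$x_k(1)-x_k(0)=\tau_k(1-e^{-1/\tau_k})\dot x_k(0)+O(1).$$

The initial local distance is thus at most $C\Sigma(\theta)^{1/2}$.

Repeat the construction while $s+H\le T_*$. There are at least $T_*/H-1$ steps, and the last starting time satisfies $H/3\le T_*-s<H$. By (29), the last reference is $(\mu/2)$-slow at $T_*$. By Lemma 1, its local distance from $x$ at that time is at most

$$C\,2^{-T_*/H}\,\Sigma(\theta)^{1/2}.$$

Up to a constant, this distance bounds $|\dot x_o-\dot y_o|$ and $|F_o(x)-F_o(y)|$. Both are at most $\mu/2$ for large $T_*$. The choice of $T_*$ depends on neither $o$ nor the network, so $x$ is $\mu$-slow at $T_*$. ∎
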